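# A short proof of the Z-theorem for stochastic equations

Claude

*Autonomous unpublished manuscript*

We give a short proof of the Z-theorem of Anisimov and Pflug. Let continuous random functions on an open set $\Theta\subseteq\mathbb R^d$ converge weakly, uniformly on compact sets, to a continuous limit. Then their zero sets are asymptotically included in that of the limit. Suppose also that almost every limit path takes each value near the origin exactly once. Then zeros exist with probability tending to one, some sequence of measurable selections converges in distribution, and the convergent sequences are exactly those that are tight in $\Theta$. All selections converge if $\Theta$ is bounded and the convergence is uniform on $\Theta$ itself. Boundedness alone, as in the original statement, is not enough. The proof rests on the portmanteau theorem and one explicit odd map on a cylinder.

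*Keywords:* Borsuk–Ulam theorem; consistency; stochastic equations; stochastic inclusion; Z-theorem

## 1. Introduction

When an estimator is a root of a random function $f_n$, one would like to read off its limit law from that of $f_n$. Anisimov and Pflug (2000, Theorem 2.1) gave a result of this kind that needs no differentiability. Its first part says that if $f_n$ converges weakly to $f_0$, uniformly on compact sets, then

$$\text{the zeros of } f_n \text{ are asymptotically included among the zeros of } f_0. \tag{1.1}$$

Its second part says that, under a separateness condition on $f_0$ and for a bounded domain,

$$\text{zeros of } f_n \text{ exist with probability tending to one and converge in law to the zero of } f_0. \tag{1.2}$$

Their proof passes to almost surely convergent versions by Skorokhod representation and returns through a lemma on random sets. Existence of zeros is attributed to continuity, without further argument.

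Vogel (2006, Lemma 2.1) and Ferger (2024, Theorem 5) identified the inclusion in (1.1) with convergence in distribution in the upper Fell topology. This makes (1.1) a continuous mapping theorem. Ferger (2024, Theorem 6) also obtains convergence of tight selections, once their existence is given. Our treatment of these two points is the same reasoning with the hyperspace removed, and we claim no new idea for it.

The substantial point is existence. The usual arguments use Brouwer's fixed point theorem (Aitchison and Silvey 1958; van der Vaart 1998, Theorem 5.42) or contractions (Jacod and Sørensen 2018), and they assume a non-singular derivative. Under separateness alone, the natural route is to prove by invariance of domain that $f_0$ has a continuous local inverse, and then to apply Brouwer's theorem.

We replace both steps by one formula, (2.1) below. It yields a strict inequality that forces a function to have a zero in a given ball. Strict inequalities define open sets, so the portmanteau theorem does the rest. No Skorokhod representation, hyperspace topology, inverse function theorem, degree or invariance of domain is used. The formula adapts the difference map in the classical deduction of invariance of domain from Borsuk's theorem (see Deimling 1985, Section 4).

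Two points in the printed form of (1.2) need attention.

- The assertion about *all* selections is false as printed, because extra zeros may drift to the boundary of the domain. Under the printed hypotheses we determine exactly which selections converge. We recover the assertion for all selections when the uniform convergence holds on the whole bounded domain.
- In the separateness condition, the exceptional null set must not depend on the value attained. We adopt this pathwise reading, which Anisimov and Pflug also use when they invert the paths of the limit. Under the weaker reading, existence fails for two or more equations. For one equation we prove the theorem under that reading too.

Throughout, $\Theta\subseteq\mathbb R^d$ is open and non-empty, and $C$ is the space of continuous maps $\Theta\to\mathbb R^m$ with the topology of uniform convergence on compact sets. For $n\ge0$, $f_n$ is a random element of $C$ on $(\Omega_n,\mathscr A_n,\mathbf P_n)$, and $Z_n=\{\theta\in\Theta:f_n(\theta)=0\}$.

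Section 2 contains the theorem and its complete proof. Section 3 derives two further theorems of Anisimov and Pflug. Section 4 examines the assumptions.

## 2. Uniform convergence

We start with two deterministic lemmas. They use the Borsuk–Ulam theorem (Borsuk 1933; Matoušek 2003, Theorem 2.1.1): *if $m\le d$, every continuous odd map from the sphere $S^d\subset\mathbb R^{d+1}$ to $\mathbb R^m$ has a zero.*

For a closed ball $D\subset\Theta$ of radius $r>0$ and for $h\in C$, put

$$\sigma_D(h)=\min\{|h(u)-h(v)|:u,v\in D,\ |u-v|=r\}.$$

**Lemma 2.1.** *Let $m\le d$ and let $a$ be the centre of $D$. If $|h(a)|<\sigma_D(h)$, then $h$ has a zero in $D$.*

**Proof.** On the cylinder $\{(x,t)\in\mathbb R^d\times\mathbb R:|x|\le r,\ |t|\le1\}$ define

$$\Phi(x,t)=h\Big(a+\frac{t+1}{2}\,x\Big)-h\Big(a+\frac{t-1}{2}\,x\Big)+t\,h(a). \tag{2.1}$$

Then $\Phi(-x,-t)=-\Phi(x,t)$. Radial projection from $S^d$ onto the boundary of the cylinder is continuous and odd, so $\Phi$ vanishes somewhere on that boundary. On the side $|x|=r$, the first two arguments of $h$ are at distance $r$, so $|\Phi|\ge\sigma_D(h)-|h(a)|>0$. Hence $\Phi$ vanishes on the top or the bottom and, being odd, on the top. There $\Phi(x,1)=h(a+x)$. □

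Call $g\in C$ *separated* if, for some $\delta>0$, the equation $g(\theta)=y$ has exactly one solution whenever $|y|<\delta$.

**Lemma 2.2.** *Let $g$ be separated, and let $G\subseteq\Theta$ be an open set containing its zero $a$. Then:*

*(a) every $h$ in some neighbourhood of $g$ in $C$ has a zero in $G$;*

*(b) $|g|$ is bounded away from zero on $\Theta\setminus G$.*

**Proof.** Suppose that $m\le d$. Take a closed ball $D\subset G$ centred at $a$ on which $|g|<\delta$. Then $g$ is injective on $D$, so $\sigma_D(g)>0=|g(a)|$. Since $\sigma_D$ is continuous on $C$, the inequality $|h(a)|<\sigma_D(h)$ holds for all $h$ near $g$, and Lemma 2.1 gives (a). It also holds for $h=g-y$ when $|y|<\min\{\delta,\sigma_D(g)\}$. The only solution of $g=y$ then lies in $D$, which gives (b).

The case $m>d$ cannot occur. Countably many compact sets $g(K)$, with $K\subset\Theta$ compact, cover $\{|y|<\delta\}$. By Baire's theorem one of them contains a closed ball $B\subset\{|y|<\delta\}$, with centre $b$ and radius $\rho>0$, say. The inverse $\psi:B\to K$ of $g$ has a closed graph and is therefore continuous. If $m>d$, then $v\mapsto\psi(b+\rho v)-\psi(b-\rho v)$ is a continuous odd map without zeros from $S^d\subset\mathbb R^m$ to $\mathbb R^d$, which is impossible. □

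We turn to random functions. For $A\subseteq\Theta$ write

$$\Delta(c,g,A)=\sup\{|g(u)-g(v)|:u,v\in A,\ |u-v|\le c\}.$$

**Definition 2.1.** *The sequence $f_n$ U-converges to $f_0$ on $A$ if its finite-dimensional distributions on $A$ converge weakly to those of $f_0$ and, for every $\varepsilon>0$,*

$$\lim_{c\downarrow0}\limsup_n\mathbf P_n\{\Delta(c,f_n,A)>\varepsilon\}=0.$$

U-convergence on every compact subset of $\Theta$ is equivalent to convergence in distribution in $C$ (Kallenberg 2002, Theorem 16.5 and Proposition 16.6). We use the portmanteau theorem in its standard form: laws $\mu_n$ on a metric space converge weakly to $\mu$ if and only if $\limsup\mu_n(F)\le\mu(F)$ for all closed $F$, or equivalently $\liminf\mu_n(G)\ge\mu(G)$ for all open $G$.

**Condition A.** *Almost every path of $f_0$ is separated.*

Here $\delta$ may depend on the path. Under Condition A, $Z_0$ is almost surely a singleton $\{\theta_0\}$.

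**Definition 2.2.** *A selection is a random point $\tilde\theta_n$ of $\Theta$ that belongs to $Z_n$ whenever $Z_n\ne\varnothing$. A sequence of selections is tight in $\Theta$ if*

$$\inf_K\ \limsup_n\mathbf P_n\{\tilde\theta_n\notin K\}=0,$$

*where $K$ ranges over the compact subsets of $\Theta$.*

**Theorem 2.1.** *Let $f_n$ U-converge to $f_0$ on every compact subset of $\Theta$.*

*(i) $Z_n$ is stochastically included in $Z_0$ in the limit. That is, for all compact $K_1,\dots,K_\ell\subset\Theta$,*

$$\limsup_n\mathbf P_n\{Z_n\cap K_j\ne\varnothing\text{ for all }j\}\le\mathbf P_0\{Z_0\cap K_j\ne\varnothing\text{ for all }j\}.$$

*(ii) Let Condition A hold. Then $\mathbf P_n\{Z_n\ne\varnothing\}\to1$. A sequence of selections converges in distribution to $\theta_0$ if and only if it is tight in $\Theta$, and such a sequence exists.*

*(iii) Let Condition A hold, let $\Theta$ be bounded, and let the U-convergence hold on $\Theta$ itself. Then every sequence of selections converges in distribution to $\theta_0$.*

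**Proof.** Let $H(A)$ be the set of $h\in C$ that have a zero in $A$.

(i) For non-empty compact $K$, the set $H(K)=\{h:\min_K|h|=0\}$ is closed. Apply the portmanteau theorem to $\bigcap_jH(K_j)$.

(ii) Let $G\subseteq\Theta$ be open. The set $H(G)$ is a countable union of sets $H(K)$, so it is Borel. In particular, $\theta_0$ is measurable. By Lemma 2.2(a), $f_0$ is almost surely an interior point of $H(G)$ on the event $\{\theta_0\in G\}$. The portmanteau theorem gives

$$\liminf_n\mathbf P_n\{Z_n\cap G\ne\varnothing\}\ge\mathbf P_0\{\theta_0\in G\}. \tag{2.2}$$

With $G=\Theta$ we obtain $\mathbf P_n\{Z_n\ne\varnothing\}\to1$.

For closed $F\subseteq\mathbb R^d$ and compact $K\subset\Theta$,

$$\mathbf P_n\{\tilde\theta_n\in F\}\le\mathbf P_n\{Z_n\cap F\cap K\ne\varnothing\}+\mathbf P_n\{\tilde\theta_n\notin K\}+\mathbf P_n\{Z_n=\varnothing\}.$$

For tight selections, (i) therefore yields $\limsup_n\mathbf P_n\{\tilde\theta_n\in F\}\le\mathbf P_0\{\theta_0\in F\}$, which is convergence in distribution. Conversely, convergence implies tightness, because $\theta_0$ lies with probability arbitrarily close to one in an open set with compact closure in $\Theta$.

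To construct a tight sequence, list the closed dyadic cubes contained in $\Theta$ as $Q_1,Q_2,\dots$. Take the first that meets $Z_n$, then the first of its $2^d$ dyadic subcubes that meets $Z_n$, and so on. These cubes shrink to a point $\hat\theta_n\in Z_n$, which is measurable because each $H(Q_j)$ is closed. If $Z_n=\varnothing$, use a fixed point of $\Theta$. An open set $G$ with compact closure in $\Theta$ lies in some $K=Q_1\cup\dots\cup Q_N$, and $Z_n\cap G\ne\varnothing$ forces $\hat\theta_n\in K$. Tightness now follows from (2.2).

(iii) Let $F\subseteq\mathbb R^d$ be closed, and assume that $A=F\cap\Theta$ is non-empty. Given $c>0$, choose a finite $c$-net $T\subseteq A$ of the bounded set $A$. If $f_n$ has a zero in $A$, then $\min_T|f_n|\le\Delta(c,f_n,\Theta)$. Hence, by convergence of the finite-dimensional distributions,

$$\limsup_n\mathbf P_n\{Z_n\cap A\ne\varnothing\}\le\mathbf P_0\Big\{\inf_A|f_0|\le\varepsilon\Big\}+\limsup_n\mathbf P_n\{\Delta(c,f_n,\Theta)>\varepsilon\}.$$

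Let $c\downarrow0$ and then $\varepsilon\downarrow0$. The right-hand side tends to $\mathbf P_0\{\inf_A|f_0|=0\}$, which is at most $\mathbf P_0\{\theta_0\in F\}$ by Lemma 2.2(b). Since $\mathbf P_n\{Z_n=\varnothing\}\to0$, every sequence of selections satisfies $\limsup_n\mathbf P_n\{\tilde\theta_n\in F\}\le\mathbf P_0\{\theta_0\in F\}$. □

**Remark 2.1.** The tight selection is modelled on the centred estimators of Jacod and Sørensen (2018, Theorem 2.7), combined with the usual bisection construction of measurable selections. If $Z_n$ has at most one point with probability tending to one, every selection agrees with it with probability tending to one. In that case all selections converge under the hypotheses of (ii).

## 3. Rescaled equations and band-convergence

The next two results are Theorems 2.2 and 3.1 of Anisimov and Pflug (2000). The first no longer needs the consistency assumptions made there.

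**Theorem 3.1.** *Fix $a\in\Theta$, $\beta>0$ and constants $v_n\to\infty$. Suppose that $\eta_n(u)=v_n^\beta f_n(a+u/v_n)$ U-converges on every ball to a continuous random function $\eta_0$ on $\mathbb R^d$ that satisfies Condition A, with zero $\gamma_0$. Then there are selections $\hat\theta_n$ such that $v_n(\hat\theta_n-a)$ converges in distribution to $\gamma_0$.*

**Proof.** Let $\pi$ be the projection onto a closed ball in $\Theta$ with centre $a$ and radius $\rho>0$. The function $v_n^\beta f_n(\pi(a+u/v_n))$ is continuous on $\mathbb R^d$ and equals $\eta_n(u)$ for $|u|\le\rho v_n$. Theorem 2.1(ii) gives selections $\hat u_n$ for these functions that converge in distribution to $\gamma_0$. With probability tending to one, $|\hat u_n|\le\rho v_n$ and $\eta_n(\hat u_n)=0$. Put $\hat\theta_n=a+\hat u_n/v_n$ on this event, and use the dyadic selection from $Z_n$ elsewhere. □

For $g\in C$ and $0\le q<1$, the band $\Gamma(g,q)$ is the closure of

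$$\{(\alpha,\theta)\in\mathbb R^m\times\Theta:|\alpha-g(\theta)|\le q|g(\theta)|\}.$$

**Theorem 3.2.** *If $\Gamma(f_n,0)$ is stochastically included in $\Gamma(f_0,q)$ in the limit for some $0<q<1$, then $Z_n$ is stochastically included in $Z_0$ in the limit.*

**Proof.** Let $g\in C$, $\theta\in\Theta$ and $0\le p<1$. By continuity, $(0,\theta)\in\Gamma(g,p)$ if and only if $|g(\theta)|\le p|g(\theta)|$, that is, $g(\theta)=0$. So the hypothesis for the compact sets $\{0\}\times K_j$ is exactly the conclusion for the sets $K_j$. □

In particular, the coupling theorem for random sets used in the original proof is not needed.

## 4. The role of the assumptions

We first show that the printed claim about all selections needs a correction.

**Example 4.1.** Let $\Theta=(-1,1)$, $f_0(\theta)=\theta$ and $f_n(\theta)=\theta-2\theta^{n+1}$. The domain is bounded, Condition A holds, and $f_n\to f_0$ uniformly on compact subsets of $\Theta$. Yet the zeros $2^{-1/n}$ tend to $1$, while $\theta_0=0$.

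Next, the separateness condition can be read more weakly: there is a $\delta>0$ such that, for each fixed $y$ with $|y|<\delta$, the equation $f_0=y$ almost surely has exactly one solution. The following variant of Lebesgue's space-filling curve shows that this does not imply existence when $m\ge2$, whatever the value of $d$.

**Example 4.2.** Let $m\ge2$. For each non-empty finite word $w=w_1\cdots w_k$ with letters in $\{-1,1\}^m$, choose a closed ball $B_w\subset\Theta$ of radius at most $2^{-k}$. Make balls with words of equal length disjoint, and place each $B_{wv}$ in the interior of $B_w$. Let $\varphi_w:\Theta\to[0,1]$ be continuous, zero outside $B_w$, and equal to one on all the balls $B_{wv}$. The functions

$$g_n=\sum_{k=1}^n2^{-k}\sum_{|w|=k}\varphi_w\,w_k$$

converge uniformly on $\Theta$ to a continuous function $g$ with compact support.

Each $g_n$ takes its values in finitely many line segments. The union $S$ of all these segments is Lebesgue null. A point that lies in only finitely many balls is mapped by $g$ into $S$. The remaining points correspond bijectively to infinite words, and are mapped to $\sum_k2^{-k}w_k$. Almost every point of $[-1,1]^m$ has exactly one such expansion, and hence exactly one preimage under $g$.

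Let $\xi$ be uniform on $[-\frac12,\frac12]^m$, and put $f_n=g_n-\xi$ and $f_0=g-\xi$. For each $|y|<\frac12$, the equation $f_0=y$ almost surely has exactly one solution. Moreover, $f_n$ U-converges to $f_0$ on all of $\Theta$. But almost surely $\xi\notin S$, so no $f_n$ with $n\ge1$ has a zero.

**Remark 4.1.** If $m=1$ and $\Theta$ is connected, Theorem 2.1 does hold under the weaker reading. Almost every path $g$ then takes each rational value in $(-\delta,\delta)$ exactly once. It takes both signs, so its zero $a$ disconnects $\Theta$. Thus $\Theta$ is an interval and $g$ changes sign at $a$, and the intermediate value theorem gives Lemma 2.2(a).

For (b), take $[a-r,a+r]\subset G$ and a rational $y$ with $0<y<\min\{\delta,|g(a-r)|,|g(a+r)|\}$. Both $y$ and $-y$ are attained inside this interval, and so nowhere else. Hence $|g|>y$ outside it. The proof of Theorem 2.1 used nothing about $f_0$'s zero beyond its uniqueness and Lemma 2.2.

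**Remark 4.2.** Some topological input is unavoidable, because the existence assertion implies Brouwer's fixed point theorem. Let $\phi$ be a continuous self-map of the closed unit ball of $\mathbb R^d$, and let $\pi$ be the projection onto that ball. The functions $f_n(\theta)=\theta-n^{-1}\phi(\pi(n\theta))$ converge uniformly to the identity, which is separated. If $f_n(\theta)=0$, then $n\theta$ is a fixed point of $\phi$.
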